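# Fractional smoothness of the stress and the convergence of mixed finite element methods for optimal torsion design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed design of a two-material bar of maximal torsion stiffness is a degenerate convex minimization problem with constant load. Its stress is known to have one derivative in $L^2$. We prove that it has $3/2$ derivatives in $L^1$, in the sense of the Besov space $B^{3/2}_{1,\infty}$, locally in every bounded simply connected cross section and up to the boundary in every convex polygon. On convex polygons with shape-regular meshes, the Raviart–Thomas method of degree $k\ge1$ with sufficiently small regularization therefore converges with order $(2k+2)/(2k+3)$. No smoothness of the solution is assumed. The lowest-order method behaves differently as soon as both materials are present. On quasi-uniform meshes of a convex polygon, its unregularized energy error is exactly of order $h$. Moreover, the a posteriori bound of Carstensen, Günther, and Rabus overestimates the error by an unbounded factor, however a spatially constant regularization parameter tends to zero with $h$.

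## 1. Introduction

Mixed finite element methods are attractive for relaxed variational problems because they approximate the stress, which is better behaved than the primal variable. This paper shows that the stress in optimal torsion design has half a derivative more than was known, and that mixed methods of degree at least one profit from it in the presence of microstructure.

The model problem on a bounded simply connected domain $\Omega\subset\mathbb R^2$ minimizes

$$E(v):=\int_\Omega\varphi_0(|\nabla v|)\,dx-\int_\Omega v\,dx\qquad\text{for }v\in V:=H^1_0(\Omega).\tag{1.1}$$

The convex density $\varphi_0$ of section 2 is affine on an interval $[t_1,t_2]$. Where $t_1<|\nabla u|<t_2$ for a minimizer $u$, the two materials mix on a microscopic scale.

The problem goes back to [14, 15, 18]; see [16] for uniqueness and [1, 8] for adaptive and nonconforming schemes. The stress $\sigma$ belongs to $H^1_{\rm loc}$ [9], and to $H^1\cap L^\infty$ on $C^{1,1}$ domains [5, 6]. Carstensen, Günther, and Rabus [7] introduced a Raviart–Thomas approximation $\sigma_{\varepsilon h}$ of degree $k$ with a Yosida parameter $\varepsilon$. For $k=0$ they proved the order $1/2$ under an $H^1$ hypothesis, and the a posteriori bound

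$$\|\sigma-\sigma_{\varepsilon h}\|\lesssim\sqrt\varepsilon+\eta,\qquad \eta:=\min_{v\in V}\|D\Phi_\varepsilon^*(\sigma_{\varepsilon h})-\nabla v\|.\tag{1.2}$$

They expected (1.2) to be sharp [7, Remark 5.5] and observed no reliability-efficiency gap. Later error estimates for higher-order schemes [10, 11] assume additional smoothness of $\sigma$ or $u$, which has not been verified for (1.1).

The main results of this paper need no such assumption.

* Theorem 4.1 proves $\sigma\in B^{3/2}_{1,\infty}$, locally in $\Omega$ and globally if $\Omega$ is a convex polygon.
* Theorem 5.1 proves, for convex polygons, shape-regular meshes, and $k\ge1$,
$$\|\sigma-\sigma_{\varepsilon h}\|\lesssim h^{(2k+2)/(2k+3)}+\sqrt\varepsilon .$$
The order is $4/5$ already for $k=1$.
* Theorem 5.5 concerns $k=0$, constant $\varepsilon$, and quasi-uniform meshes of a convex polygon that contains both materials. The efficiency index of (1.2) tends to infinity as $h,\varepsilon\to0$. For the choice $\varepsilon\approx h$ of [7], the estimator $\eta$ does not even tend to zero.

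The extra half derivative comes from an anisotropic interpolation. The curl of $\sigma$ is the derivative of a function $\beta$ of $|\nabla u|$ along the level lines of $u$. We show that $\beta$ has one derivative in $L^1$ in all directions and two along the level lines. Its first derivative along these lines then has half a derivative in all directions, although their tangent field is only in $H^1$.

Sections 2 and 3 recall the model and the mixed method. Section 4 proves the smoothness of the stress, and section 5 contains the a priori and a posteriori error analysis.

Throughout, $(\cdot,\cdot)$ and $\|\cdot\|$ denote the scalar product and norm of $L^2(\Omega)$. We write $F^\perp:=(-F_2,F_1)$ and $\operatorname{curl}\tau:=\partial_1\tau_2-\partial_2\tau_1$, and $\rho_\delta$ is a standard radial mollifier of radius $\delta$. Constants in $\lesssim$ and $\approx$ may depend on the domains, the material parameters, $k$, and the regularity constants of the mesh. They do not depend on $h$, $\varepsilon$, or any other approximation parameter.

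## 2. Preliminaries

### 2.1. The optimal design problem

Let $0<t_1<t_2$ and $0<\mu_1<\mu_2$ satisfy $s_0:=\mu_2t_1=\mu_1t_2$. Up to an additive constant, the density of [7] is given by $\varphi_0(0)=0$ and

$$\varphi_0'(t)=\begin{cases}\mu_2t&\text{for }0\le t\le t_1,\\ s_0&\text{for }t_1\le t\le t_2,\\ \mu_1t&\text{for }t_2\le t.\end{cases}$$

Let $u$ be the minimizer of $E$ with least norm $\|\nabla u\|$. The associated volume fraction is $\Lambda(|\nabla u|)$, where $\Lambda(t)$ is $(t-t_1)/(t_2-t_1)$ truncated to $[0,1]$.

### 2.2. Dual functional and regularization

For a constant $0\le\varepsilon\le1$ set $\varphi_\varepsilon(t):=\varphi_0(t)+\varepsilon t^2/2$ and $\Phi_\varepsilon:=\varphi_\varepsilon(|\cdot|)$. The conjugate $\Phi_\varepsilon^*$ is the Yosida regularization of $\Phi_0^*$. Let $u_\varepsilon$ minimize the energy $E_\varepsilon$ obtained from (1.1) with $\varphi_\varepsilon$, and let $u_0:=u$. The stress $\sigma_\varepsilon:=D\Phi_\varepsilon(\nabla u_\varepsilon)$ is the unique minimizer of

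$$J_\varepsilon(\tau):=\int_\Omega\Phi^*_\varepsilon(\tau)\,dx\quad\text{in }Q:=\{\tau\in H(\operatorname{div},\Omega)\mid\operatorname{div}\tau=-1\}.$$

Write $\sigma:=\sigma_0$ and recall $E(u)=-J_0(\sigma)$. The following properties are standard.

(i) *Convexity control.* Since $D\Phi_\varepsilon$ has Lipschitz constant $\mu_2+\varepsilon$,
$$|D\Phi_\varepsilon(F)-D\Phi_\varepsilon(G)|^2\lesssim\Phi_\varepsilon(G)-\Phi_\varepsilon(F)-D\Phi_\varepsilon(F)\cdot(G-F).$$
Dually, $\|\tau-\sigma\|^2\lesssim J_0(\tau)-J_0(\sigma)$ for all $\tau\in Q$.

(ii) *Growth.* The function $\Phi_0^*$ is radial and locally Lipschitz, and
$$|F|^2\lesssim\Phi_\varepsilon^*(F)\le\Phi_0^*(F)\le\Phi_\varepsilon^*(F)+\varepsilon|F|^2/(2\mu_1^2).$$

(iii) *Vanishing regularization.* The Tikhonov approximations $u_\varepsilon$ converge to $u$ strongly in $V$ as $\varepsilon\to0$. The identity $(\sigma_\varepsilon-\sigma,\nabla(u_\varepsilon-u))=0$ and (i) give
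$$\|D\Phi_0(\nabla u_\varepsilon)-\sigma\|^2\lesssim\varepsilon\,(\nabla u_\varepsilon,\nabla(u-u_\varepsilon)).$$
Hence $\|\sigma-\sigma_\varepsilon\|=o(\sqrt\varepsilon)$.

## 3. The mixed discretization

Let $\mathcal T$ be a shape-regular triangulation of a polygon $\Omega$ with maximal mesh size $h$. Let $P_k(\mathcal T)$ and $RT_k(\mathcal T)$ be the piecewise polynomials and the Raviart–Thomas space of degree $k\ge0$. For $\varepsilon>0$, the method of [7] determines $(u_{\varepsilon h},\sigma_{\varepsilon h})\in P_k(\mathcal T)\times RT_k(\mathcal T)$ by

$$(\tau_h,D\Phi^*_\varepsilon(\sigma_{\varepsilon h}))+(u_{\varepsilon h},\operatorname{div}\tau_h)=0\ \text{ for all }\tau_h\in RT_k(\mathcal T),\qquad\operatorname{div}\sigma_{\varepsilon h}=-1.$$

Equivalently, $\sigma_{\varepsilon h}$ minimizes $J_\varepsilon$ in $Q_h:=Q\cap RT_k(\mathcal T)$, and this also defines $\sigma_{0h}$. For $\varepsilon>0$, the discrete gradient $P_{\varepsilon h}:=D\Phi_\varepsilon^*(\sigma_{\varepsilon h})$ satisfies

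$$(P_{\varepsilon h},\tau_h-\sigma_{\varepsilon h})=0\quad\text{for all }\tau_h\in Q_h.\tag{3.1}$$

Fortin's interpolation operator $I_F$ maps $Q\cap H^1$ into $Q_h$ and is stable in $L^\infty$. The Bramble–Hilbert lemma gives

$$\|\tau-I_F\tau\|_{L^q(\Omega)}\lesssim h^{k+1}\|D^{k+1}\tau\|_{L^q(\Omega)}\quad\text{for }q=1,2.\tag{3.2}$$

## 4. Smoothness of the stress

Abbreviate $\mathcal B^s:=B^s_{1,\infty}(\mathbb R^2)$. Thus $\mathcal B^{1/2}$ consists of all $v\in L^1(\mathbb R^2)$ with $\|v(\cdot+z)-v\|_{L^1}\le C|z|^{1/2}$, and $\mathcal B^{3/2}$ consists of all $v\in W^{1,1}(\mathbb R^2)$ with $\nabla v\in\mathcal B^{1/2}$.

**Theorem 4.1.**

(a) *If $\Omega$ is bounded and simply connected, then $\zeta\sigma\in\mathcal B^{3/2}$ for all $\zeta\in C_c^\infty(\Omega)$.*

(b) *If $\Omega$ is a convex polygon, then $\sigma$ is the restriction of a field in $\mathcal B^{3/2}$.*

The two cases are proved together. In case (a) fix a disc $D\Subset\Omega$, and in case (b) let $D:=\Omega$.

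### 4.1. Smooth approximations

Let $\Omega_n$ be an increasing exhaustion of $\Omega$. In case (a) take smooth Jordan domains. In case (b) round the corners by circular arcs of radius $1/n$.

Convolve the odd extension of $\varphi_\varepsilon'$ with an even mollifier of radius $1/n$, add $t/n$, and call the result $a_n(t)$. For large $n$, the functions $m(t):=a_n(t)/t$ and $\alpha(t):=a_n'(t)$ satisfy
$$\mu_1\le m\le\mu_2+2,\qquad\varepsilon<\alpha\le\mu_2+2.$$
They are equal and constant on each of $[0,t_1-1/n]$ and $[t_2+1/n,\infty)$. The parameter $\varepsilon$ is zero except in the derivation of (4.5) below.

Let $w=w_n\in H_0^1(\Omega_n)$ solve the uniformly elliptic equation
$$-\operatorname{div}\sigma^n=1,\qquad\sigma^n:=m(|\nabla w|)\nabla w.$$
Then $w$ is positive, belongs to $W^{2,q}(\Omega_n)$ for all $q<\infty$, and is smooth on $\overline{\Omega_n}$ except at the junctions of arcs and segments. Since $|a_n-\varphi'_\varepsilon|\lesssim(1+t)/n$, the zero extensions of $w_n$ form a minimizing sequence of $E_\varepsilon$. Hence $\sigma^n\to\sigma_\varepsilon$ in $L^2$ by (i).

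Suppress the index $n$ and set $p:=|\nabla w|$, $\nu:=\nabla w/p$, $H:=D^2w$, and
$$A:=\alpha(p)\,\nu\otimes\nu+m(p)\,\nu^\perp\otimes\nu^\perp,\qquad W:=\operatorname{tr}(HAH)=\alpha|H\nu|^2+m|H\nu^\perp|^2 .$$
Where $p$ is small, $A$ is a constant multiple of the identity. We have $D\sigma^n=AH$, $|AH|^2\lesssim W$, and

$$\operatorname{tr}(AH)=-1,\qquad\operatorname{div}(A\nabla\partial_jw)=0\quad\text{for }j=1,2.\tag{4.1}$$

Since $\nabla p=H\nu$, the chain rule gives

$$\operatorname{div}(g(p)A\nabla p)=g'(p)\,AH\nu\cdot H\nu+\frac{g(p)}p\,AH\nu^\perp\cdot H\nu^\perp\tag{4.2}$$

if $g\in C^1$ vanishes near zero or if $g(p)=p$. In the latter case the right-hand side is $W$, so $p$ obeys the maximum principle. By (4.1), the flux across a level line is

$$A\nabla p\cdot\nu=-1-m\,\nu^\perp\cdot H\nu^\perp.\tag{4.3}$$

The junction points are harmless in all boundary integrals below. Indeed, since $H\in L^2$, one can remove discs around them, with radii tending to zero, such that the integral of $|H|$ over the new boundary arcs tends to zero.

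**Lemma 4.2.** *Along a subsequence, there are finite unions $D_n\subset\Omega_n$ of Jordan domains with the following properties. Every compact subset of $D$ lies in $D_n$ for large $n$. On $\partial D_n$ it holds that $p>0$ and $w$ equals a constant, which it exceeds in $D_n$. The fields $\sigma^n|_{D_n}$ have extensions bounded in $H^1(\mathbb R^2)$, and*

$$\sup_{D_n}p+\int_{D_n}W\,dx+\int_{\partial D_n}(1+|H\nu^\perp|)\,ds\lesssim1.\tag{4.4}$$

*Proof in case* (a). A subsequence of $w_n$ converges weakly, and by De Giorgi's theorem locally uniformly, to a minimizer $\hat u$ of $E$. This solves a linear equation with a scalar coefficient in $[\mu_1,\mu_2]$ and right-hand side $1$. Hence $\hat u$ is positive and continuous. It tends to zero at $\partial\Omega$, because all boundary points of a simply connected planar domain are regular for the Laplacian, and thus for such equations [17].

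Choose $c>0$ with $\hat u>4c$ on $D$, and let $U:=\{\hat u>c\}\Subset\Omega$. For large $n$, $w<2c$ on $\partial U$ and $w>3c$ on $D$. Caccioppoli's inequality for (4.1) bounds $\int W$ on a neighborhood of $\overline U$. The function $(p^2-(t_2+1)^2)_+$ is subharmonic, so $p$ is bounded there as well. The coarea formula and Sard's theorem provide a regular value $c_n\in(2c,3c)$ with
$$\int_{U\cap\{w=c_n\}}(1+|H\nu^\perp|)\,ds\lesssim\int_Up\,(1+W^{1/2})\,dx\lesssim1 .$$
Set $D_n:=U\cap\{w>c_n\}$. Its components have no holes by the minimum principle for $w$. A cutoff gives the extension.

*Proof in case* (b). Set $D_n:=\Omega_n$. Hopf's lemma gives $p>0$ on the boundary. Given a boundary point, $\Omega_n$ lies in a strip $0<y<d:=\operatorname{diam}\Omega$, where $y=0$ is the tangent at this point. Comparison with the one-dimensional solution $\bar w$ given by $a_n(\bar w')=d-y$ and $\bar w(0)=0$ shows $p\le d/\mu_1$ on the boundary, and hence everywhere.

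The boundary curvature $K\ge0$ satisfies $\nu^\perp\cdot H\nu^\perp=-pK$. Thus (4.2)–(4.3) give
$$\int_{\Omega_n}W\,dx=\int_{\partial\Omega_n}p\,(1-mpK)\,ds\lesssim1.$$
The extensions exist because the domains are uniformly Lipschitz. Since $|H\nu^\perp|\le|\partial_sp|+pK$ on $\partial\Omega_n$, it remains to bound the variation of $p$ along the boundary. For this we count nodal domains, in the spirit of [4].

The boundary consists of a fixed number $N$ of segments and arcs. Let $\Gamma$ be one of them, and let $\xi$ be the infinitesimal rigid motion that equals the unit tangent on $\Gamma$. The equation for $w$ is invariant under rigid motions, so $v:=\xi\cdot\nabla w$ solves $\operatorname{div}(A\nabla v)=0$.

On the boundary $v=p\,\xi\cdot\nu$, and on each piece $\xi\cdot\nu$ vanishes identically or at most twice. Therefore $\partial\Omega_n\cap\{v\ne0\}$ has at most $3N$ components. Each is adjacent to exactly one nodal domain of $v$, and by the maximum principle every nodal domain is adjacent to one of them. So there are at most $3N$ nodal domains.

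On $\Gamma$ we have $v=0$ and, since $D\xi$ is skew, $\partial_\nu v=\partial_sp$. Suppose that $\partial_sp$ has alternating signs at $L$ successive points of $\Gamma$. List the nodal domains entered by the inner normals at these points. Neighbors in this list differ, and the Jordan curve theorem excludes a subsequence of the form $a,b,a,b$ with $a\neq b$. Such a list on $j$ symbols has length at most $2j-1$ (a Davenport–Schinzel sequence of order two). Hence $L<6N$, and the variation of $p$ on $\Gamma$ is at most $6N\sup p$. $\square$

The proof of case (b) is uniform in $0\le\varepsilon\le1$, and $\varepsilon|H|^2\le W$. On a convex polygon, the limit $n\to\infty$ therefore yields

$$\|\sigma_\varepsilon\|_{L^\infty(\Omega)}+\|\sigma_\varepsilon\|_{H^1(\Omega)}+\sqrt\varepsilon\,\|D^2u_\varepsilon\|\lesssim1,\tag{4.5}$$

with the last term omitted for $\varepsilon=0$. It also shows that the tangential trace of $\sigma$ vanishes.

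### 4.2. An $L^1$ bound for the Hessian

The quantity $W$ gives no uniform control of $\nu\cdot H\nu$ where $t_1<p<t_2$. An isoperimetric inequality fills this gap. It is related to Shefel's theorem that planar saddle maps induce metrics of nonpositive curvature; see [19].

**Lemma 4.3.** *Let $G$ be a Jordan domain with piecewise smooth boundary, and let $A$ be smooth, symmetric, and positive definite on $\overline G$. If both components of $v\in C^\infty(\overline G;\mathbb R^2)$ solve $\operatorname{div}(A\nabla v_j)=0$, then*
$$4\pi\int_G|\det Dv|\,dx\le\Big(\int_{\partial G}|\partial_sv|\,ds\Big)^2 .$$

*Proof.* Extend $A$ smoothly, as a positive definite field, to a closed disc with $\overline G$ in its interior. Let the components of $Z$ solve the same equation in this disc with $Z(x)=x$ on its boundary. The Radó–Kneser–Choquet theorem for such equations [2] states that $\det DZ\ne0$ in the open disc. Hence $F:=(v,\lambda Z):\overline G\to\mathbb R^4$ is an immersion for every $\lambda>0$.

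The vector $\sum A_{ij}\partial_i\partial_jF=-\sum(\partial_iA_{ij})\partial_jF$ is tangential. So each normal component $S$ of the second fundamental form satisfies $\operatorname{tr}(AS)=0$, and thus $\det S\le0$. By the Gauss equation the induced metric has nonpositive curvature. For a disc with such a metric, $4\pi$ times the area is at most the squared length of the boundary [3]. The area is at least $\int_G|\det Dv|\,dx$. Let $\lambda\to0$. $\square$

Apply the lemma to $v=\nabla w$ on each component of $D_n$. Then (4.4) gives $\int_{D_n}|\det H|\,dx\lesssim1$. The Cayley–Hamilton theorem for $AH$ and $\operatorname{tr}(AH)=-1$ yield
$$H=-HAH-(\det H)\operatorname{cof}A .$$
Hence $|H|\lesssim W+|\det H|$ and

$$\int_{D_n}|H|\,dx\lesssim1.\tag{4.6}$$

### 4.3. Two derivatives along the level lines

Let $b$ be an extension of $(\sigma^n)^\perp=mp\,\nu^\perp$ from $D_n$ that is bounded in $H^1(\mathbb R^2)$. For $v\in L^2(\mathbb R^2)$ define the distribution $b\cdot\nabla v:=\operatorname{div}(vb)-v\operatorname{div}b$. In $D_n$ set
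$$\beta:=-\log m(p),\qquad\kappa^n:=\operatorname{curl}\sigma^n=-\operatorname{div}b=(m-\alpha)\,\nu^\perp\cdot H\nu,$$
and extend both functions by zero. By (4.4) and (4.6), $\kappa^n$ is bounded in $L^2(\mathbb R^2)$, and $\beta$ is bounded in $L^\infty$ and in $BV(\mathbb R^2)$.

**Lemma 4.4.** *In $\mathbb R^2$ it holds that*
$$b\cdot\nabla\beta=\kappa^n\quad\text{and}\quad b\cdot\nabla\kappa^n=M_n-\operatorname{div}R_n,$$
*where $M_n$ is a measure of total variation $\lesssim1$ and $\|R_n\|_{L^1}\lesssim n^{-1/2}$.*

*Proof.* The first identity follows from $tm'(t)=\alpha(t)-m(t)$, because $b$ is tangent to $\partial D_n$.

For the second, let $\gamma\ge0$ be continuous and supported in $[t_1/2,t_2+1]$. Integrate (4.2) with $g(t):=\int_0^t\gamma$ and drop the last term, which is nonnegative. Then (4.3)–(4.4) give

$$\int_{D_n}\gamma(p)\,AH\nu\cdot H\nu\,dx\lesssim\|\gamma\|_{L^1(\mathbb R)}.\tag{4.7}$$

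The function $\chi(t):=t\,(m(t)-\alpha(t))$ is supported in $I_n:=[t_1-1/n,t_2+1/n]$. Its derivative $-ta_n''(t)$ is bounded in $L^1(0,\infty)$. In $D_n$,
$$\chi(p)A\nabla p=\kappa^nb+R_n\quad\text{with}\quad R_n:=\chi\alpha\,(\nu\cdot H\nu)\,\nu .$$
Extend both sides by zero. The divergence of the left-hand side is a measure of bounded total variation. This follows from (4.2), (4.4), and (4.7) with $\gamma=|\chi'|$ inside $D_n$, and from (4.3)–(4.4) on $\partial D_n$. Adding $(\kappa^n)^2$ to this measure gives $M_n$.

Finally, $|R_n|^2\le\chi^2\alpha\,AH\nu\cdot H\nu$. Hence (4.7) gives $\|R_n\|_{L^2}^2\lesssim\int_{I_n}a_n'\,dt\lesssim1/n$, because $\varphi_0'$ is constant on $[t_1,t_2]$. $\square$

### 4.4. Interpolation along the flow

The next proof combines the commutator estimate of DiPerna and Lions [13] with the maximal function argument of Crippa and De Lellis [12].

**Lemma 4.5.** *The zero extension $\kappa$ of $\operatorname{curl}\sigma|_D$ belongs to $\mathcal B^{1/2}$.*

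*Proof.* Let $0<\lambda\le\delta\le1$, $\ell:=\delta^{1/2}$, and $n\ge\lambda^{-2}$.

*Step 1: mollification.* For $v\in L^2(\mathbb R^2)$, the commutator $b\cdot\nabla(\rho_\lambda*v)-\rho_\lambda*(b\cdot\nabla v)$ at $x$ equals
$$\int\big[(b(x)-b(y))\cdot\nabla\rho_\lambda(x-y)+\operatorname{div}b(y)\,\rho_\lambda(x-y)\big]\,(v(y)-v(x))\,dy .$$
Here $v(x)$ may be inserted because the bracket has integral zero. Therefore

$$\|b\cdot\nabla(\rho_\lambda*v)-\rho_\lambda*(b\cdot\nabla v)\|_{L^1}\lesssim\|Db\|_{L^2}\sup_{|z|\le\lambda}\|v(\cdot+z)-v\|_{L^2}.\tag{4.8}$$

For $v=\beta$ the supremum is $\lesssim\lambda^{1/2}$, and for $v=\kappa^n$ it is $\lesssim1$. By Lemma 4.4, $\beta_\lambda:=\rho_\lambda*\beta$ and $\kappa_\lambda:=\rho_\lambda*\kappa^n$ satisfy

$$\|b\cdot\nabla\beta_\lambda-\kappa_\lambda\|_{L^1}\lesssim\ell,\qquad\|\nabla\beta_\lambda\|_{L^1}+\|b\cdot\nabla\kappa_\lambda\|_{L^1}+\|\kappa_\lambda\|_{L^2}\lesssim1.\tag{4.9}$$

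*Step 2: a difference quotient.* The flow $X_t$ of $b$ in $D_n$ exists for all times, because it preserves the compact level sets of $w$. Since $b/m=(\nabla w)^\perp$ is divergence free, it preserves the measure $dx/m$. Its Jacobian is therefore bounded above and below, uniformly in $t$ and $n$. Set
$$q:=\frac{\beta_\lambda\circ X_\ell-\beta_\lambda}{\ell}=\frac1\ell\int_0^\ell(b\cdot\nabla\beta_\lambda)\circ X_t\,dt .$$
By (4.9), $\|\kappa_\lambda\circ X_t-\kappa_\lambda\|_{L^1(D_n)}\lesssim t$, and so

$$\|q-\kappa_\lambda\|_{L^1(D_n)}\lesssim\ell.\tag{4.10}$$

*Step 3: the flow is Lipschitz off a small set.* A constant multiple $g$ of the maximal function of $|Db|$ satisfies $\|g\|_{L^2}\lesssim1$ and
$$|b(x)-b(y)|\le(g(x)+g(y))\,|x-y|\quad\text{for }x,y\in D_n.$$
Let $G$ be the set of $x\in D_n$ with $\int_0^\ell g(X_tx)\,dt\le1$. Chebyshev's inequality gives $|D_n\setminus G|\lesssim\ell^2$. Gronwall's lemma gives $|X_\ell x-X_\ell y|\le e^2|x-y|$ for $x,y\in G$. A change of variables and (4.9) lead to
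$$\iint_{x,y\in G,\ |x-y|<\delta}|q(x)-q(y)|\lesssim\frac1\ell\iint_{|x-y|<e^2\delta}|\beta_\lambda(x)-\beta_\lambda(y)|\lesssim\frac{\delta^3}\ell=\delta^{5/2}.$$
By (4.10), the same bound holds with $\kappa_\lambda$ in place of $q$. By the Cauchy–Schwarz inequality, pairs with a point in $D_n\setminus G$ add at most a multiple of $\delta^2|D_n\setminus G|^{1/2}\|\kappa_\lambda\|_{L^2}\lesssim\delta^{5/2}$.

*Step 4: conclusion.* Let $n\to\infty$ and then $\lambda\to0$. Since $\kappa^n\rightharpoonup\kappa$ locally in $D$, Fatou's lemma gives
$$\iint_{x,y\in D,\ |x-y|<\delta}|\kappa(x)-\kappa(y)|\lesssim\delta^{5/2}.$$
Pairs with exactly one point in $D$ obey the same bound, because $\kappa\in L^2$ and a boundary strip of width $\delta$ has area $\lesssim\delta$. Thus $\omega(z):=\|\kappa(\cdot+z)-\kappa\|_{L^1}$ satisfies $\int_{|z|<\delta}\omega\,dz\lesssim\delta^{5/2}$. Averaging $\omega(z)\le\omega(y)+\omega(z-y)$ over $|y|<|z|$ gives $\omega(z)\lesssim|z|^{1/2}$. $\square$

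### 4.5. Proof of Theorem 4.1

We use two facts. First, $\mathcal B^{1/2}\cap L^2$ is stable under multiplication by any $\zeta\in BV\cap L^\infty$, since $\|\zeta(\cdot+z)-\zeta\|_{L^2}\lesssim|z|^{1/2}$.

Second, a field $S\in L^1(\mathbb R^2)$ with divergence and curl in $\mathcal B^{1/2}$ belongs to $\mathcal B^{3/2}$. Indeed, $(1-\Delta)S\in\mathcal B^{-1/2}$, and $1-\Delta$ maps $\mathcal B^{3/2}$ isomorphically onto $\mathcal B^{-1/2}$ [20, section 2.3.8].

With Lemma 4.5 and $\sigma\in H^1(D)$, these facts prove (a) for $\zeta\in C_c^\infty(D)$. A partition of unity gives the general case.

For (b), attach to the outside of each side $\Gamma$ of $\Omega$ the isosceles triangle $T_\Gamma$ with base $\Gamma$ and base angle $\vartheta$. Fix $\vartheta$ so small that the enlarged polygon $\Omega^\vartheta$ is convex and the mirror image of each $T_\Gamma$ lies in $\Omega$. In coordinates with $\Gamma\subset\{x_2=0\}$ and $\Omega\subset\{x_2>0\}$, write $\sigma=(\sigma^{(1)},\sigma^{(2)})$ and extend it by

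$$\tilde\sigma(x):=\big(-\sigma^{(1)}(x_1,-x_2),\ \sigma^{(2)}(x_1,-x_2)-2x_2\big)\quad\text{for }x\in T_\Gamma.\tag{4.11}$$

The tangential trace of $\sigma$ vanishes, so $\tilde\sigma\in H^1\cap L^\infty(\Omega^\vartheta)$. Moreover $\operatorname{div}\tilde\sigma=-1$, and $\operatorname{curl}\tilde\sigma$ is the even reflection of $\kappa$ in $T_\Gamma$. By the first fact, the zero extension of $\operatorname{curl}\tilde\sigma$ lies in $\mathcal B^{1/2}\cap L^2$.

Let $r$ be the distance to the vertices of $\Omega$. Choose a cutoff $\zeta$, smooth away from these vertices, with $\zeta=1$ on $\Omega^{\vartheta/2}$, $\zeta=0$ outside $\Omega^\vartheta$, and $|D^j\zeta|\lesssim r^{-j}$ for $j\le2$. Set $S:=\zeta\tilde\sigma$. Since $S$ is bounded, its derivatives carry no mass at the vertices.

The terms $\zeta\operatorname{div}\tilde\sigma$ and $\zeta\operatorname{curl}\tilde\sigma$ lie in $\mathcal B^{1/2}$. The remaining terms of $\operatorname{div}S$ and $\operatorname{curl}S$ are sums of entries of $\nabla\zeta\otimes\tilde\sigma$. For $|z|\le1/2$, their $L^1$ modulus of continuity is bounded by a multiple of
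$$\int_{r<3|z|}r^{-1}dx+|z|\int_{\Omega^\vartheta\cap\{r>|z|\}}\big(r^{-2}+r^{-1}|D\tilde\sigma|\big)\,dx\lesssim|z|\log(1/|z|).$$
The second fact gives $S\in\mathcal B^{3/2}$, and $S=\sigma$ in $\Omega$. $\square$

## 5. Error analysis

In this section $\Omega$ is a convex polygon.

### 5.1. A priori error analysis

Set $r_0:=1/2$ and $r_k:=(2k+2)/(2k+3)$ for $k\ge1$.

**Theorem 5.1.** *For every shape-regular triangulation of a convex polygon, every $k\ge0$, and $0\le\varepsilon\le1$,*
$$\|\sigma-\sigma_{\varepsilon h}\|^2\lesssim J_0(\sigma_{\varepsilon h})-J_0(\sigma)\lesssim h^{2r_k}+\varepsilon .$$

In the microstructure zone the stress lies on the kink of $\Phi_0^*$. Interpolation errors therefore enter the energy through their $L^1$ norm, which is why Theorem 4.1 is the appropriate regularity. Mollification before interpolation is familiar from total variation minimization [21].

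*Proof.* The field $\tilde\sigma+x/2$ is bounded and divergence free in the convex set $\Omega^\vartheta$, so it has a Lipschitz stream function. A Lipschitz extension of this function extends $\tilde\sigma$ to a locally bounded field with divergence $-1$ in $\mathbb R^2$. For small $\delta>0$, the field $\tau^\delta:=\rho_\delta*\tilde\sigma$ belongs to $Q$ and is uniformly bounded on $\Omega$. Let $U_\delta$ be the union of the discs of radius $C\delta$ around the vertices, with $C$ large and fixed.

Jensen's inequality gives
$$J_0(\tau^\delta)-J_0(\sigma)\le\int_{\mathbb R^2}\Phi_0^*(\tilde\sigma)\,(\rho_\delta*1_\Omega-1_\Omega)\,dx .$$
The set $U_\delta$ contributes $O(\delta^2)$. Outside it, the weight is supported in disjoint strips of width $2\delta$ along the sides, and it is odd under reflection in the respective side. By (4.11), this reflection changes $|\tilde\sigma|$ by at most $2\delta$, and hence $\Phi_0^*(\tilde\sigma)$ by $O(\delta)$. Therefore
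$$J_0(\tau^\delta)-J_0(\sigma)\lesssim\delta^2 .$$

In $\Omega\setminus U_\delta$ we have $D^{k+1}\tau^\delta=D^k\rho_\delta*DS$. For $k\ge1$ the kernel has mean zero and $DS\in\mathcal B^{1/2}$, so the $L^1$ norm is $\lesssim\delta^{1/2-k}$. In $U_\delta$, the bound $|D^{k+1}\tau^\delta|\lesssim\delta^{-k-1}$ contributes only $\delta^{1-k}$. Since $I_F\tau^\delta\in Q_h$ is uniformly bounded, (ii) and (3.2) give
$$J_0(\sigma_{0h})-J_0(\sigma)\le J_0(I_F\tau^\delta)-J_0(\sigma)\lesssim\delta^2+h^{k+1}\delta^{1/2-k}.$$
For $k=0$ we have $\|D\tau^\delta\|_{L^1(\Omega)}\lesssim1$, and the bound is $\delta^2+h$. In both cases the choice $\delta\approx h^{r_k}$ proves the upper bound for $\varepsilon=0$.

For $\varepsilon>0$, (ii) gives $J_\varepsilon(\sigma_{\varepsilon h})\le J_0(\sigma_{0h})$, then $\|\sigma_{\varepsilon h}\|\lesssim1$, and finally $J_0(\sigma_{\varepsilon h})-J_0(\sigma_{0h})\lesssim\varepsilon$. The first inequality of the theorem is (i). $\square$

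**Corollary 5.2.** *If $h,\varepsilon\to0$ and $h^{2r_k}/\varepsilon\to0$, then $P_{\varepsilon h}\to\nabla u$ in $L^2(\Omega)$. In particular, the discrete volume fractions $\Lambda(|P_{\varepsilon h}|)$ converge in $L^2(\Omega)$ and $\eta\to0$. For $k\ge1$ this includes $\varepsilon\approx h$.*

*Proof.* Write $P:=P_{\varepsilon h}$ and $\tau:=D\Phi_0(P)=\sigma_{\varepsilon h}-\varepsilon P$. Then $P$ is bounded and $\tau\to\sigma$ in $L^2$. Two subgradient inequalities and (3.1) give
$$J_0(\sigma_{0h})-J_0(\sigma)\ge(P,\sigma_{0h}-\tau)+(\nabla u,\tau-\sigma)=\varepsilon\,(P,P-\nabla u).$$
Hence $\limsup\,(P,P-\nabla u)\le0$.

By (3.1) and density, any weak limit of $P$ is orthogonal to all divergence-free fields. It thus equals $\nabla v$ for some $v\in V$. Lower semicontinuity in $\int_\Omega\Phi_0(P)\,dx+J_0(\tau)=(P,\tau)$ gives $E(v)\le-J_0(\sigma)$, so $v$ minimizes $E$. Along the subsequence,
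$$\|\nabla v\|^2\le\limsup\|P\|^2\le(\nabla v,\nabla u).$$
Since $u$ has least norm, $v=u$ and the convergence is strong. $\square$

### 5.2. Presence of microstructure

Let $u_\Delta\in V$ solve $-\Delta u_\Delta=1$. On a convex polygon $u_\Delta\in C^1(\overline\Omega)$, and its gradient vanishes at the vertices. If $|\nabla u_\Delta|\le s_0$ everywhere, then $u=u_\Delta/\mu_2$ and only one material is used. The case of interest is

$$\max_{\overline\Omega}|\nabla u_\Delta|>s_0.\tag{5.1}$$

The following answer to a question recalled in [7, section 5.2] adapts the argument of [5, 6, 18] for smooth domains.

**Lemma 5.3.** *Under (5.1), the set $\{t_1<|\nabla u|<t_2\}$ has positive area.*

*Proof.* Otherwise $\nabla u=c\,\sigma$, where the function $c$ takes only the values $1/\mu_1$ and $1/\mu_2$. Since $\operatorname{div}(c\,\sigma^\perp)=0$, we have $\sigma^\perp\cdot\nabla c=c\operatorname{curl}\sigma$ in $\Omega$. Mollification and (4.8) yield
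$$\sigma^\perp\cdot\nabla F(c)=F'(c)\,c\operatorname{curl}\sigma\quad\text{for all }F\in C^1(\mathbb R).$$
Choose $F=0$ and $F'=1$ at both values of $c$. Then $\operatorname{curl}\sigma=0$. Hence $\sigma=\nabla u_\Delta$, and $c$ is constant along regular level lines of $u_\Delta$.

The subharmonic function $|\nabla u_\Delta|^2$ attains its maximum on an open side. By Hopf's lemma, the level lines close to this side are regular and run from the region $|\sigma|>s_0$ to the region $|\sigma|<s_0$ near a vertex. But $c=1/\mu_1$ in the first region and $c=1/\mu_2$ in the second, a contradiction. $\square$

Now let $k=0$ and let $\mathcal T$ be quasi-uniform. Every $\tau_h\in Q_h$ has the form $(x_T-x)/2$ on $T\in\mathcal T$ for some $x_T\in\mathbb R^2$. An annulus of width $d$ meets $T$ in a set of area $\lesssim dh$. Hence, for all $c_h\in P_0(\mathcal T)$ and $\lambda>0$,

$$\big|\{x\in\Omega:\ \big||\tau_h|-c_h\big|\le\lambda h\}\big|\lesssim\lambda.\tag{5.2}$$

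**Theorem 5.4.** *Under (5.1), for $k=0$ and quasi-uniform meshes, $J_0(\sigma_{0h})-J_0(\sigma)\approx h$.*

*Proof.* The upper bound is Theorem 5.1. By Lemma 5.3 there is $\gamma>0$ such that
$$M:=\{t_1+2\gamma\le|\nabla u|\le t_2-2\gamma\}$$
has positive area. The energy difference is the integral of the nonnegative function $\Phi_0^*(\sigma_{0h})-\Phi_0^*(\sigma)-\nabla u\cdot(\sigma_{0h}-\sigma)$. Since $\partial\varphi_0^*(s_0)=[t_1,t_2]$, this function is at least $2\gamma\,\big||\sigma_{0h}|-s_0\big|$ on $M$. Apply (5.2) with $c_h=s_0$ and a small fixed $\lambda$. $\square$

### 5.3. A posteriori error analysis

**Theorem 5.5.** *Assume (5.1), and let $k=0$ on quasi-uniform meshes of a convex polygon. There is $\varepsilon_0>0$ such that, for all constant $0<\varepsilon\le\varepsilon_0$,*

$$\eta\gtrsim\min\{1,h/\varepsilon\}\qquad\text{and}\qquad\|\sigma_\varepsilon-\sigma_{\varepsilon h}\|\lesssim(h+\varepsilon)^{1/2}\,\eta.\tag{5.3}$$

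*Consequently $\sqrt\varepsilon+\eta\gtrsim h^{1/3}$, and*
$$\frac{\|\sigma-\sigma_{\varepsilon h}\|}{\sqrt\varepsilon+\eta}\to0\quad\text{whenever }h\to0\text{ and }\varepsilon\to0 .$$

*Proof.* We bound
$$\Theta:=(P_{\varepsilon h}-\nabla u_\varepsilon,\ \sigma_{\varepsilon h}-\sigma_\varepsilon)$$
from both sides. Differences of fields in $Q$ are orthogonal to $\nabla V$. Together with (3.1), this gives $\Theta=(P_{\varepsilon h}-\nabla v,\ I_F\sigma_\varepsilon-\sigma_\varepsilon)$ for every $v\in V$. By (i), (3.2), and (4.5),

$$\|\sigma_\varepsilon-\sigma_{\varepsilon h}\|^2\lesssim\Theta\lesssim h\,\eta.\tag{5.4}$$

For the lower bound, take $\gamma$ and $M$ from the previous proof. By (iii), the set
$$M_\varepsilon:=\{t_1+\gamma\le|\nabla u_\varepsilon|\le t_2-\gamma\}$$
has area at least $|M|/2$ for small $\varepsilon$. Set $d:=\big||\sigma_{\varepsilon h}|-|\sigma_\varepsilon|\big|$. Since $D\Phi^*_\varepsilon$ is radial and monotone, the integrand of $\Theta$ is at least
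$$(|P_{\varepsilon h}|-|\nabla u_\varepsilon|)\,(|\sigma_{\varepsilon h}|-|\sigma_\varepsilon|)\ge0 .$$
On $M_\varepsilon$ we have $|\sigma_\varepsilon|=s_0+\varepsilon|\nabla u_\varepsilon|$, and the inverse of $\varphi_\varepsilon'$ has slope $1/\varepsilon$ within distance $\gamma\varepsilon$ of this value. Thus
$$\Theta\ge\int_{M_\varepsilon}d\,\min\{\gamma,d/\varepsilon\}\,dx .$$

Let $c_h$ be the elementwise mean of $s_0+\varepsilon|\nabla u_\varepsilon|$. Poincaré's inequality and (4.5) give
$$\big\|s_0+\varepsilon|\nabla u_\varepsilon|-c_h\big\|\lesssim h\sqrt\varepsilon .$$
So $\big||\sigma_\varepsilon|-c_h\big|\le\lambda h$ on $M_\varepsilon$, outside a set of area $\lesssim\varepsilon/\lambda^2$. By (5.2), $\big||\sigma_{\varepsilon h}|-c_h\big|>2\lambda h$ outside a set of area $\lesssim\lambda$. Fix first $\lambda$ and then $\varepsilon_0$ so that the two exceptional sets have total area at most $|M|/4$. Then $d\ge\lambda h$ on a subset of $M_\varepsilon$ of area at least $|M|/4$, and
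$$\Theta\gtrsim h\min\{1,h/\varepsilon\}.$$

With (5.4), this proves the first estimate in (5.3). That estimate implies $h\lesssim(h+\varepsilon)\eta$, so (5.4) gives the second. The bound $\sqrt\varepsilon+\eta\gtrsim h^{1/3}$ follows by distinguishing $\varepsilon\ge h^{2/3}$ from $\varepsilon<h^{2/3}$. The limit follows from (5.3) and $\|\sigma-\sigma_\varepsilon\|=o(\sqrt\varepsilon)$. $\square$

*Remark 5.6.* Both computable estimators in [7, (6.1)–(6.2)] dominate $\eta$ up to a constant. For $k=0$ and constant $\varepsilon\approx h$, they therefore stay bounded away from zero under uniform refinement of the square and the octagon, while the stress error is $O(h^{1/2})$. The lower bound deteriorates with the area of the microstructure zone, which is small in those benchmarks. This may explain the decay observed in [7]. By Corollary 5.2, the stagnation of $\eta$ disappears for $k\ge1$.

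*Remark 5.7.* We do not claim that the exponents $3/2$ and $r_k$ for $k\ge1$ are optimal, and Theorem 5.4 bounds only the energy error from below. The error analysis does not cover nonconvex polygons, and the lower bounds do not cover graded meshes.
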